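\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\cA{{\cal A}} \def\cD{{\cal D}} \def\cM{{\cal M}} \def\cL{{\cal L}}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Sharp H\"older and Sobolev regularity of the linearly constrained sparse group square-root Lasso estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The group Lasso estimator is locally Lipschitz in the data on every open set where it is unique. We ask what takes the place of this property when the loss is not squared and linear constraints are imposed. We prove that local uniqueness implies H\"older continuity with exponent $2^k/(2^{k+1}-1)$, where $k$ is the nullity of the generalized Hessian used in the dual semismooth Newton method. This exponent is optimal for every $k$. For arbitrary homogeneous constraints and almost every design, the estimator is a $2/3$-H\"older function of the response on bounded sets. For the Gaussian group square-root Lasso with a penalty of the usual order, $2/3$ is the exact exponent with probability tending to one. Finally, without constraints and for almost every design, the Jacobian of the estimator has norm above $t$ on a fraction $O(t^{-5})$ of the responses, and the power $5$ is optimal.
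\end{abstract}

\section{Introduction}

The subject of this paper is the dependence on the data of the solution to the linearly constrained sparse group square-root Lasso (cssLasso) problem
\begin{equation}\label{eq:css}
\min_{x\in\R^n}\Big\{\norm{Ax-b}+p(x)\ \Big|\ B_Ex=c_E,\ B_Ix\geq c_I\Big\},
\end{equation}
where
\[
p(x)=\lambda_1\sum_{j=1}^J\omega_j\norm{x_{G_j}}+\lambda_2\norm{x}_1 .
\]
The matrices $A$, $B_E$ and $B_I$ have $m$, $m_E$ and $m_I$ rows, the groups $G_1,\ldots,G_J$ partition $\{1,\ldots,n\}$, and $\lambda_1>0$, $\omega_j>0$, $\lambda_2\geq0$. We call $A$ the design and $b$ the response, and we write $c=(c_E,c_I)$.

The penalty $p$ was proposed by Friedman, Hastie and Tibshirani \cite{FHT} as a combination of the Lasso \cite{Tib} and the group Lasso \cite{YL}. Belloni, Chernozhukov and Wang \cite{BCW} removed the square from the loss, so that the penalty can be tuned without knowing the noise level. Bunea, Lederer and She \cite{BLS} did the same for groups. Wang and Tang \cite{WT} studied the full model \eqref{eq:css} and solved it by a dual semismooth Newton based augmented Lagrangian method. Assuming that the optimal residual is nonzero, they proved that a certain generalized Hessian $\widehat H$ is positive definite if and only if the constraints are nondegenerate. It is natural to ask what the nullity of $\widehat H$ says about the estimator, and how regular the estimator is when neither nondegeneracy nor a nonzero residual is available.

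For the squared loss without constraints, regularity is well understood. Vaiter et al.\ \cite{VDPFD} computed the Jacobian of the group Lasso outside a null set. Nghia \cite{Nghia} proved that its solution mapping is locally Lipschitz as soon as it is locally single-valued. For the square-root Lasso with the $l_1$ penalty, Berk, Brugiapaglia and Hoheisel \cite{BBH} obtained Lipschitz continuity under a rank condition and a nonzero residual.

The closest results beyond the Lipschitz case are pointwise: they compare perturbed data with one fixed reference point. Fadili, Nghia and Tran \cite{FNT} showed that a unique solution of group basis pursuit is recovered at the rate $O(\sqrt\delta)$ under noise of size $\delta$. Nghia, Pham, Vo and Vu \cite[Example 3.15 and Remark 3.16]{NPVV} gave a regularized linear inverse problem whose solution mapping is single-valued but not calm, and examined the rate in that example. Thus the mere failure of Lipschitz continuity is a known phenomenon. Wang and Hu \cite{WH} obtained an explicit pointwise exponent for ball constrained least squares.

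We look for a modulus of continuity, that is, one bound for all pairs of data in a region. Pointwise rates do not determine it. In Proposition \ref{prop:calm} the estimator obeys a linear bound at every point of a region, yet it is no better than $2/3$-H\"older there. Put
\[
\alpha_k:=\frac{2^k}{2^{k+1}-1},\qquad\mbox{so that}\qquad \alpha_0=1,\quad\alpha_1=\frac23,\quad\alpha_2=\frac47,\quad\ldots
\]
Our results are as follows.
\begin{itemize}
\item If the solution is unique for all $(b,c)$ near a given point, then it is $\alpha_k$-H\"older near that point, where $k$ is the nullity of $\widehat H$. The residual may vanish. The exponent is optimal for each $k$ (Theorem \ref{thm:holder}, Corollary \ref{cor:nullity} and Proposition \ref{prop:chain}).
\item For $c=0$, arbitrary $B_E,B_I$ and almost every $A$, the solution $\hat x(b)$ is unique for all $b$, and
\begin{equation}\label{eq:23}
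\norm{\hat x(b)-\hat x(b')}\leq C(\norm{b}+\norm{b'})^{1/3}\norm{b-b'}^{2/3}\qquad\forall\,b,b'\in\R^m
\end{equation}
(Theorem \ref{thm:generic}). For the Gaussian group square-root Lasso with a penalty of the usual order, the exponent is exact with probability tending to one (Theorem \ref{thm:gauss}).
\item In the setting of \eqref{eq:23}, $\hat x\in W^{1,q}_{\rm loc}$ for $q<3$. Without constraints this holds for $q<5$, and it fails at $q=5$ on a set of designs of positive measure (Theorem \ref{thm:tail} and Corollary \ref{cor:five}).
\end{itemize}

Section \ref{sec:pre} collects the optimality conditions. Section \ref{sec:rot} bounds the rotation of the nonzero groups, which is the main estimate. The regularity theorems are proved in Section \ref{sec:theory}, and their sharpness in Section \ref{sec:sharp}. Section \ref{sec:con} concludes.

\subsection{Additional notations}

For a matrix $K$ and an index set $T$, $K_T$ is the corresponding column submatrix, $\rge K_T$ its range and $K_T^\dagger$ its pseudoinverse. We set $\rge K_\emptyset=\{0\}$. The nullity of a matrix is the dimension of its kernel. Lebesgue measure is written $\vol$, and ${\rm ri}$ stands for the relative interior. We write $f\lesssim g$ if $f\leq Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the matrices, the penalty and the region considered, but not on the data within that region.

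\section{Preliminaries}\label{sec:pre}

As in \cite{WT}, we introduce the residual $y$ and a slack variable $z$. Let $\widehat m=m+m_E+m_I$, $X=(x,y,z)$, $\beta=(b,c)$ and
\[
K=\begin{pmatrix}A&-I&0\\ B_E&0&0\\ B_I&0&I\end{pmatrix},\qquad
P(X)=\begin{cases}p(x)+\norm{y},&z\leq0,\\ +\infty,&\mbox{otherwise}.\end{cases}
\]
Then \eqref{eq:css} becomes
\[
(P_\beta)\qquad\min\{P(X)\mid KX=\beta\}.
\]
It is feasible for $\beta$ in the polyhedral cone $\cD=K({\rm dom}\,P)$, and it then has a solution by coercivity. Let $V(\beta)$ be its value. We call $X$ \emph{optimal} if it solves $(P_{KX})$. Since the constraints are polyhedral, this holds exactly when $K^T\xi\in\partial P(X)$ for some \emph{multiplier} $\xi\in\R^{\widehat m}$. All solutions of $(P_\beta)$ have the same multipliers \cite[Section 28]{Roc}. The first $m$ entries of $\xi$ are denoted by $\xi_b$.

We use Hoffman's bound \cite{Hof}: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation, and the constant does not depend on the right-hand side.

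\begin{lemma}\label{lem:basic}
The function $V$ is Lipschitz on $\cD$. The optimal points form a closed set, and they satisfy $\norm{X}\lesssim\norm{KX}$. In particular, the solution of $(P_\beta)$ is continuous on every set of data where it is unique.
\end{lemma}
\begin{proof}
If $X$ solves $(P_\beta)$ and $\beta'\in\cD$, Hoffman's bound gives a feasible point of $(P_{\beta'})$ within $C\norm{\beta-\beta'}$ of $X$. Since $P$ is Lipschitz on its domain, so is $V$. The optimal points are the points of ${\rm dom}\,P$ with $P(X)=V(KX)$, so they form a closed set. For such a point, $\norm{x}+\norm{y}\lesssim V(KX)\lesssim\norm{KX}$ and $z=c_I-B_Ix$.
\end{proof}

We split $X$ into \emph{blocks} $X_j$: each group of $x$, the whole vector $y$, and each entry of $z$. On its domain,
\[
P(X)=\sum_j\big(\gamma_j\norm{X_j}+\tau_j\norm{X_j}_1\big),
\]
where $(\gamma_j,\tau_j)$ is $(\lambda_1\omega_j,\lambda_2)$ for a group, $(1,0)$ for the residual and $(1,-1)$ for a slack entry. The last choice contributes zero and only serves to unify the formulas.

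\begin{definition}
The free set $T(X)$ consists of the nonzero coordinates of $X$, together with all coordinates of the nonzero blocks that have $\tau_j=0$. The pattern of $X$ is the pair formed by $T(X)$ and the vectors $\sigma_j=\tau_j\,{\rm sign}(X_j)$.
\end{definition}

There are finitely many patterns. Once a pattern is fixed, $\cA$ denotes its set of nonzero blocks. For $j\in\cA$ we restrict $X_j$ and $\sigma_j$ to the free coordinates of block $j$, and we let $K_j$ consist of the corresponding columns of $K$. We write $X_j=r_je_j$ with $r_j>0$ and $\norm{e_j}=1$. For $t\in\R^{\cA}$, the vector with blocks $t_je_j$ and zeros elsewhere is denoted by $t\cdot e$. Thus $X=r\cdot e$.

\begin{lemma}\label{lem:dir}
(i) If $X=r\cdot e$ is optimal with multiplier $\xi$, then
\begin{equation}\label{eq:kkt}
K_j^T\xi=\gamma_je_j+\sigma_j\qquad(j\in\cA),
\end{equation}
and $t\cdot e$ is optimal for every $t\geq0$.\\
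(ii) If the vectors $K_je_j$ $(j\in\cA)$ are linearly independent for each solution of $(P_\beta)$, then the solution is unique.
\end{lemma}
\begin{proof}
Equation \eqref{eq:kkt} is the inclusion $K^T\xi\in\partial P(X)$ read on the free coordinates. Each block term of $P$ is positively homogeneous, so $\partial P(X)\subseteq\partial P(t\cdot e)$. This proves (i).

The direction of a nonzero block is determined by $\xi$. It is $-1$ for a slack entry. For the other blocks, $\gamma_je_j$ is obtained by soft thresholding the $j$th block of $K^T\xi$ at level $\tau_j$. Hence two solutions with midpoint $r\cdot e$ have the form $t\cdot e$ and $t'\cdot e$. Then $\sum_j(t_j-t_j')K_je_j=0$, which gives $t=t'$.
\end{proof}

\section{The rotation of the nonzero blocks}\label{sec:rot}

A solution can move by changing the lengths $r_j$ or by rotating the directions $e_j$. This section bounds the rotation, with an exponent given by the following integer.

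\begin{definition}
Let $W\subseteq\R^{\widehat m}$ be a subspace and $T$ an index set. The depth $\kappa_W(T)$ is the largest $k\geq0$ for which there are index sets $T\subseteq I_0\subset I_1\subset\cdots\subset I_k$ such that both the rank and the nullity of $K_{I_i}$ increase strictly with $i$, and $W\not\subseteq\rge K_{I_i}$ for all $i<k$.
\end{definition}

The depth does not increase when $T$ grows, and
\begin{equation}\label{eq:depth}
\kappa_W(T)\leq\widehat m-{\rm rank}\,K_T .
\end{equation}

\begin{proposition}\label{prop:rot}
Fix a pattern, a subspace $W$, numbers $0<\epsilon\leq R$, and a set of blocks $\cA_0\subseteq\cA$ with free coordinates $T_0$. Let $X=r\cdot e$ and $X'=r'\cdot e'$ be optimal points with this pattern, and put $a_j=r_j+r_j'$. Suppose that $K(X-X')\in W$, that $a_j\leq R$ on $\cA$, and that $a_j\geq\epsilon$ on $\cA_0$. Then
\[
\Theta:=\sum_{j\in\cA}a_j\norm{e_j-e_j'}\ \lesssim\ \norm{K(X-X')}^{\alpha_\kappa},\qquad\kappa=\kappa_W(T_0).
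\]
\end{proposition}

The proof sorts the blocks by size, a device familiar from layered least squares \cite{VY}. Large blocks supply curvature, and small ones are treated as errors in the data.

\begin{proof}
Assume $\Theta>0$. Let $h=X-X'$ and $\delta=\norm{Kh}$, and let $\eta$ be a multiplier of $X$ minus a multiplier of $X'$. By \eqref{eq:kkt}, and since $e_j,e_j'$ are unit vectors,
\begin{equation}\label{eq:id}
K_j^T\eta=\gamma_j(e_j-e_j'),\qquad\inprod{h_j}{e_j-e_j'}=\tfrac12a_j\norm{e_j-e_j'}^2 .
\end{equation}
In particular, $\frac12a_j\norm{e_j-e_j'}\leq\norm{h_j}\leq a_j$.

Number the blocks of $\cA\setminus\cA_0$ as $1,\ldots,L$ with $a_1\geq\cdots\geq a_L$. For $0\leq\ell\leq L$, let $\cA_\ell=\cA_0\cup\{1,\ldots,\ell\}$, let $T_\ell$ be its set of free coordinates, and put
\[
w_\ell=K_{T_\ell}h_{T_\ell},\qquad\rho_\ell=\delta+\norm{h_{T_L\setminus T_\ell}} .
\]
Then $\norm{w_\ell}\lesssim\rho_\ell$. Also put $\mu_0=\epsilon$, and $\mu_\ell=\min\{\epsilon,a_\ell\}$ for $\ell\geq1$. We have $a_j\geq\mu_\ell$ on $\cA_\ell$, and $\rho_{\ell-1}\lesssim\delta+\mu_\ell$ for $\ell\geq1$.

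\medskip\noindent
\emph{Claim 1. If $i\leq\ell$ and $w_\ell\in\rge K_{T_i}$, then $\Theta\lesssim\rho_\ell/\sqrt{\mu_i}$.}

Let $E=\frac12\sum_{j\in\cA_\ell}\gamma_ja_j\norm{e_j-e_j'}^2$. By \eqref{eq:id},
\[
E=\inprod{w_\ell}{\eta}=\inprod{K_{T_i}^\dagger w_\ell}{K_{T_i}^T\eta}\lesssim\rho_\ell\sqrt{E/\mu_i},
\]
so $\sqrt E\lesssim\rho_\ell/\sqrt{\mu_i}$. The blocks in $\cA_\ell$ contribute at most $C\sqrt E$ to $\Theta$, and the others at most $C\rho_\ell$. Since $\mu_i\leq\epsilon$, the claim follows.

\medskip\noindent
\emph{Claim 2. If $i\leq\ell$ and $K_{T_i}$, $K_{T_\ell}$ have the same nullity, then $\rho_i\lesssim\rho_\ell$. If moreover $w_\ell\in\rge K_{T_i}$, then $w_i=w_\ell$.}

Every vector in $\ker K_{T_\ell}$ is supported in $T_i$. Applying this to $h_{T_\ell}-K_{T_\ell}^\dagger w_\ell$ gives $\norm{h_{T_\ell\setminus T_i}}\lesssim\norm{w_\ell}$, which is the first assertion. If $w_\ell=K_{T_i}g$, applying it to $h_{T_\ell}-(g,0)$ gives $h_{T_\ell\setminus T_i}=0$, which is the second.

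\medskip
We now descend from $\ell=L$. Given $\ell$, let $i$ be the least index for which $K_{T_i}$ has the same nullity as $K_{T_\ell}$. Let $i'\leq i$ be the least index with $w_i\in\rge K_{T_{i'}}$. The two claims give
\[
\Theta\lesssim\rho_i/\sqrt{\mu_{i'}}\lesssim\rho_\ell/\sqrt{\mu_{i'}} .
\]
If $i'=0$, we stop, and $\Theta\lesssim\rho_\ell$. Otherwise we move to $\ell^+=i'-1$, where
\begin{equation}\label{eq:rec}
\rho_{\ell^+}\lesssim\delta+\mu_{i'}\lesssim\delta+\rho_\ell^2/\Theta^2 .
\end{equation}
Such a move lowers the nullity, because $\ell^+<i$. Moreover $w_\ell\notin\rge K_{T_{\ell^+}}$, since otherwise Claim 2 would give $w_i=w_\ell$, contrary to the minimality of $i'$. So the move also lowers the rank. As $w_L=Kh\in W$, the range no longer contains $W$ after the first move. The number $k$ of moves is therefore at most $\kappa$.

Let $\ell_0=L,\ell_1,\ldots,\ell_k$ be the indices visited, and let $t_s=\rho_{\ell_s}/\Theta^2$. Then $t_0=\delta/\Theta^2$, and \eqref{eq:rec} reads $t_{s+1}\lesssim t_0+t_s^2$. By induction, $t_k\lesssim t_0+t_0^{2^k}$. The stopping inequality becomes
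\[
\Theta\lesssim\Theta^2t_k\lesssim\delta+\delta^{2^k}\Theta^{2-2^{k+1}} .
\]
Hence $\Theta\lesssim\delta$ or $\Theta^{2^{k+1}-1}\lesssim\delta^{2^k}$. Since $\delta$ is bounded and $\alpha_\kappa\leq\alpha_k\leq1$, both cases give $\Theta\lesssim\delta^{\alpha_\kappa}$.
\end{proof}

\section{Theoretical results}\label{sec:theory}

We first show that uniqueness turns Proposition \ref{prop:rot} into a bound on the whole solution. We then bound the depth for almost every design. Finally, we estimate how often the Jacobian is large.

\subsection{H\"older continuity and the nullity of $\widehat H$}

\begin{theorem}\label{thm:holder}
Let $\bar\beta\in\cD$, and suppose that $(P_\beta)$ has a unique solution $X(\beta)$ for all $\beta\in\cD$ near $\bar\beta$. Let $W$ be a subspace, $\bar X=X(\bar\beta)$ and $\kappa=\kappa_W(T(\bar X))$. Then
\begin{equation}\label{eq:holder}
\norm{X(\beta)-X(\beta')}\lesssim\norm{\beta-\beta'}^{\alpha_\kappa}
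\end{equation}
for all $\beta,\beta'\in\cD$ near $\bar\beta$ with $\beta-\beta'\in W$.
\end{theorem}
\begin{proof}
\emph{Step 1.} We claim that, uniformly over the optimal points $r\cdot e$ near $\bar X$,
\begin{equation}\label{eq:inj}
\norm{t}\lesssim\norm{K(t\cdot e)}\qquad\forall\,t\in\R^{\cA}.
\end{equation}
Otherwise there are optimal points $r^\nu\cdot e^\nu\to\bar X$ with a common pattern, and unit vectors $t^\nu$ with $K(t^\nu\cdot e^\nu)\to0$. Pass to a limit $(\bar r,\bar e,t)$. By Lemmas \ref{lem:basic} and \ref{lem:dir}, $r\cdot\bar e$ is optimal for every $r\geq0$. Let ${\bf1}$ be the vector of ones. For $\epsilon>0$, the points $(\bar r+\epsilon({\bf1}\pm t))\cdot\bar e$ are then two different solutions for the same data. These data tend to $\bar\beta$ as $\epsilon\downarrow0$, a contradiction.

\emph{Step 2.} Suppose that $X(\beta)=r\cdot e$ and $X(\beta')=r'\cdot e'$ have the same pattern. From
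\[
X(\beta)-X(\beta')=(r-r')\cdot e+(r'\cdot e-r'\cdot e')
\]
and \eqref{eq:inj}, we get $\norm{X(\beta)-X(\beta')}\lesssim\norm{\beta-\beta'}+\Theta$. Let $\cA_0$ be the set of nonzero blocks of $\bar X$. By continuity their lengths stay away from zero, and $T_0\supseteq T(\bar X)$. Proposition \ref{prop:rot} gives \eqref{eq:holder}.

\emph{Step 3.} In general, let $\beta_s=(1-s)\beta+s\beta'$. For each pattern $\pi$, let $F_\pi$ be the closure of the set of $s\in[0,1]$ for which $X(\beta_s)$ has pattern $\pi$. By Step 2 and continuity, \eqref{eq:holder} holds for $\beta_s,\beta_{s'}$ whenever $s,s'\in F_\pi$.

Start from $s_0=0$. If $s_i<1$, choose a pattern $\pi$ that occurs along a sequence decreasing strictly to $s_i$. Then $s_i\in F_\pi$, and we set $s_{i+1}=\max F_\pi>s_i$. No pattern is chosen twice, so $1$ is reached in a number of steps bounded by the number of patterns. Adding the estimates for these steps proves \eqref{eq:holder}.
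\end{proof}

\begin{corollary}\label{cor:nullity}
Under the uniqueness assumption of Theorem \ref{thm:holder}, let
\[
k=\widehat m-{\rm rank}\,K_{T(\bar X)} .
\]
Then the solution is $\alpha_k$-H\"older in $(b,c)$ near $\bar\beta$. If $\bar y\neq0$, then $k\leq m_E+m_I$, and near $\bar\beta$ the solution is Lipschitz in $b$, uniformly in $c$.
\end{corollary}
\begin{proof}
Take $W=\R^{\widehat m}$ and use \eqref{eq:depth}. If $\bar y\neq0$, then $\rge K_{T(\bar X)}$ contains $\R^m\times\{0\}$, and the depth for this subspace is zero.
\end{proof}

For $\lambda_2>0$, the integer $k$ is exactly the nullity of the matrix $\widehat H$ of \cite[Sections 5.1 and 6]{WT}. Indeed, in the notation of that paper, $\widehat H$ is a positive multiple of $K\,{\rm Diag}(V_2^0,V_1^0,V_3^0)K^T$. The formulas given there show that $V_2^0$ is positive definite on the support of $\bar x$ and zero elsewhere. The matrix $V_1^0$ is positive definite if $\bar y\neq0$ and zero otherwise, and $V_3^0$ is the projection onto the support of $\bar z$. Hence $\ker\widehat H=\ker K_{T(\bar X)}^T$. For $\lambda_2=0$ the same holds, with the identity taken as the Jacobian of soft thresholding. The nondegenerate problems of \cite{WT} thus correspond to $k=0$.

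\subsection{The exponent $2/3$ for almost every design}

In the rest of this section, $B_E$, $B_I$ and $p$ are arbitrary but fixed, and $W=\R^m\times\{0\}$. For a pattern $\pi$, define
\[
e_j(\xi)=\frac{K_j^T\xi-\sigma_j}{\gamma_j},\qquad
\cM_\pi=\{\xi\mid\xi_b\neq0,\ \norm{e_j(\xi)}=1\ (j\in\cA)\}.
\]

\begin{lemma}\label{lem:gen}
Almost every $A\in\R^{m\times n}$ has the following two properties.\\
{\rm(G1)} For every index set $T$, $K_T$ is injective or $W\subseteq\rge K_T$.\\
{\rm(G2)} For every pattern $\pi$ and every $\xi\in\cM_\pi$, the vectors $K_je_j(\xi)$ $(j\in\cA)$ are linearly independent.
\end{lemma}
\begin{proof}
Consider the vectors $(x,y,z)$ supported in $T$ with $B_Ex=0$ and $B_Ix+z=0$. Here $z$ is determined by $x$, while $x$ and $y$ range independently over subspaces $U$ and $Y$ that do not depend on $A$. For almost every $A$, the induced map $U\to\R^m/Y$ has maximal rank. If it is injective, so is $K_T$. If it is surjective, then $W\subseteq\rge K_T$. This proves (G1).

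For (G2), let $\Phi(\xi,A)=(\norm{e_j(\xi)}^2)_{j\in\cA}$ on $\{\xi_b\neq0\}\times\R^{m\times n}$, and consider a point where $\Phi={\bf1}$. The component of a group has the nonzero gradient $2\xi_be_j^T/\gamma_j$ with respect to its own free columns of $A$, and these columns enter no other component. The components of the residual and the slack entries have independent gradients in $\xi$. So ${\bf1}$ is a regular value of $\Phi$. By the parametric transversality theorem \cite[Chapter 2]{GP}, it is a regular value of $\Phi(\cdot,A)$ for almost every $A$. This is (G2).
\end{proof}

We call a design \emph{generic} if it satisfies (G1) and (G2). When the constraints in \eqref{eq:css} are consistent, let $Z(c)$ be the image under $A$ of the set of minimizers of $p$ subject to them. If $x=0$ is feasible, then $Z(c)=\{0\}$.

\begin{theorem}\label{thm:generic}
Let $A$ be generic and let the constraints be consistent. For $b\notin Z(c)$, problem \eqref{eq:css} has a unique solution $\hat x(b)$, and $\hat x$ is locally $2/3$-H\"older on $\R^m\setminus Z(c)$. If $c=0$, the solution is unique for all $b$, and \eqref{eq:23} holds.
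\end{theorem}
\begin{proof}
Let $V_0(c)$ be the minimum of $p$ subject to the constraints. It is continuous on its domain, by the argument of Lemma \ref{lem:basic}. The condition $b\notin Z(c)$ is equivalent to $V(b,c)>V_0(c)$, so it defines a relatively open subset of $\cD$.

On this subset every multiplier has $\xi_b\neq0$. Indeed, if $\xi_b=0$, the optimality conditions say that $y=0$ and that $x$ minimizes $p$ subject to the constraints. Now \eqref{eq:kkt}, (G2) and Lemma \ref{lem:dir}(ii) give uniqueness on the whole subset. By (G1), a submatrix of positive nullity has a range containing $W$. Hence $\kappa_W(T)\leq1$ for every $T$, and Theorem \ref{thm:holder} gives the exponent $2/3$.

Let $c=0$. The only solution for $b=0$ is zero, and $\hat x$ is positively homogeneous. So it suffices to prove \eqref{eq:23} for $\norm{b'}\leq\norm{b}=1$. By compactness of the sphere, the local estimates prove it when $\norm{b-b'}$ is below some fixed positive number. For the other pairs it follows from the boundedness in Lemma \ref{lem:basic}.
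\end{proof}

\subsection{The tail of the Jacobian}

Let $c=0$ and let $A$ be generic. The map $\hat x$ is semialgebraic, so it is $C^1$ outside a closed semialgebraic null set \cite{vdD}. The norm of its Jacobian $D\hat x(b)$ is the condition number of \eqref{eq:css} with respect to the response. Discarding that null set, put
\[
v(t)=\vol\{b\mid\norm{b}\leq1,\ \norm{D\hat x(b)}>t\}.
\]

\begin{theorem}\label{thm:tail}
Let $c=0$ and let $A$ be generic. Then $v(t)\lesssim t^{-3}$. If $m_E=m_I=0$, then $v(t)\lesssim t^{-5}$.
\end{theorem}
\begin{proof}
Fix an entry $\partial_l\hat x_i$ of the Jacobian and a sign. The set where $\pm\partial_l\hat x_i>t$ meets each line parallel to the $l$th axis in finitely many intervals and points. These intersections form a semialgebraic family, so the number of pieces is bounded independently of the line and of $t$ \cite{vdD}. On such an interval of length $\ell$ in the unit ball, \eqref{eq:23} gives $t\ell\lesssim\ell^{2/3}$, that is, $\ell\lesssim t^{-3}$. Fubini's theorem proves the first assertion.

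Now let $m_E=m_I=0$, so that $K=(A\ \ {-I})$ and $W=\R^m$.

\emph{Step 1: a parametrization.} The responses with a given pattern form a semialgebraic set, whose boundary is null. So we may fix a pattern $\pi$ for which this set has nonempty interior, and work in that interior with $\norm{b}\leq1$. The free columns of $K$ then span $\R^m$. By \eqref{eq:kkt}, the multiplier $\xi$ is a semialgebraic function of $b$, as is $r$. We discard the null set where they are not differentiable.

We have $\norm{\xi}\leq1$, and $\norm{K_j^T\xi}\geq\gamma_j$ on $\cA$. Thus $\xi$ stays in a compact subset $\cM$ of $\cM_\pi$. By (G2), $\cM_\pi$ is a manifold of dimension $m-|\cA|$, and the $K_je_j$ form a basis of its normal space. The lengths $r_j$ are bounded, and
\[
b=\Psi(\xi,r):=\sum_{j\in\cA}r_jK_je_j(\xi).
\]
Let $(\eta,\dot r,h)$ be the derivative of $(\xi,r,X)$ in a direction $\dot b$. Then $\eta$ is tangent to $\cM_\pi$, and
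\begin{equation}\label{eq:der}
\dot b=\sum_j\dot r_jK_je_j+H\eta,\qquad h_j=\dot r_je_j+\frac{r_j}{\gamma_j}K_j^T\eta,\qquad H:=\sum_j\frac{r_j}{\gamma_j}K_jK_j^T .
\end{equation}
With respect to the tangent and normal spaces, $D\Psi$ is block triangular. Hence $|\det D\Psi|$ is at most a constant times the determinant of the quadratic form $H$ on the tangent space.

\emph{Step 2: consequences of a large Jacobian.} Put $E=\inprod{\eta}{H\eta}=\inprod{\eta}{\dot b}$. The $K_je_j$ are uniformly independent on $\cM$, so \eqref{eq:der} gives
\[
\norm{h}\lesssim\norm{\dot b}+\sum_jr_j\norm{K_j^T\eta}\lesssim\norm{\dot b}+\sqrt E .
\]
Suppose that $\norm{D\hat x(b)}>t$ with $t$ large, and choose $\dot b$ with $\norm{h}>t\norm{\dot b}$. Then $t\norm{\dot b}\lesssim\sqrt E$. In particular $\eta\neq0$, and we normalize $\norm{\eta}=1$. Now $E\leq\norm{\dot b}\lesssim\sqrt E/t$. Since $H$ is bounded and positive semidefinite, it follows that
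\begin{equation}\label{eq:det}
E\lesssim t^{-2},\qquad|\det D\Psi(\xi,r)|\lesssim t^{-2}.
\end{equation}

Sort the blocks by decreasing $r_j$. Let $S$ be the longest initial segment whose columns $K_S$ do not span $\R^m$, and let $l$ be the next block. Then
\begin{equation}\label{eq:small}
r_l\lesssim r_l\big(\norm{K_S^T\eta}^2+\norm{K_l^T\eta}^2\big)\lesssim E\lesssim t^{-2}.
\end{equation}
There are finitely many orderings, and we treat each separately. If $l$ is not the last block, then two of the lengths are $O(t^{-2})$. By \eqref{eq:det} and the area formula, these responses have volume $O(t^{-6})$.

\emph{Step 3: the case where $l$ is the last block.} Let $\Pi$ be the orthogonal projection onto $\ker K_S^T\neq\{0\}$, and let $N(\xi)=\Pi K_le_l(\xi)$. By \eqref{eq:small}, $r_l\lesssim E\leq\norm{\dot b}$. Applying $\Pi$ to the first equation in \eqref{eq:der} therefore gives
\[
|\dot r_l|\,\norm{N(\xi)}\lesssim\norm{\dot b}.
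\]
By (G1), $K_S$ is injective. As $Kh=\dot b$, we obtain
\[
t\norm{\dot b}<\norm{h}\lesssim\norm{\dot b}+\norm{h_l}\lesssim\norm{\dot b}+|\dot r_l| .
\]
Hence $\norm{N(\xi)}\lesssim1/t$.

The map $N$ on $\cM_\pi$ has a nonzero differential at each of its zeros. Indeed, at a zero we have $K_le_l\in\rge K_S$, so any nonzero $w\in\ker K_S^T$ is tangent to $\cM_\pi$. Since $K_S$ and $K_l$ together span $\R^m$,
\[
\inprod{w}{DN(\xi)w}=\norm{K_l^Tw}^2/\gamma_l>0 .
\]
By compactness, the part of $\cM$ where $\norm{N}\leq C/t$ has surface measure $O(1/t)$. Together with \eqref{eq:det} and \eqref{eq:small}, the area formula bounds the volume of the remaining responses by $Ct^{-1}\cdot t^{-2}\cdot t^{-2}$.
\end{proof}

A continuous semialgebraic map is locally absolutely continuous on lines. Theorem \ref{thm:tail} therefore gives $\hat x\in W^{1,q}_{\rm loc}$ for $q<3$, and for $q<5$ without constraints. Since $D\hat x$ is constant along rays, the same tail bounds hold when $b$ has any nondegenerate Gaussian distribution. In particular, $\hat x$ belongs to the Gaussian Sobolev space $W^{1,2}$. This is the regularity required by the Gaussian Poincar\'e inequality and by the second order Stein formula of Bellec and Zhang \cite{BZ}.

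\section{Sharpness of the exponents}\label{sec:sharp}

\subsection{The threshold of exact recovery}

Let $m_E=m_I=0$ and let $A$ be generic. Take $\bar x\neq0$ whose free set $S$ has $|S|<m$. Then $A_S$ is injective. Put $\bar b=A\bar x$ and $\cL=\rge A_S$. For $a\in\cL$, let $x(a)$ be the vector supported in $S$ with $Ax(a)=a$. The function $\varphi(a)=p(x(a))$ on $\cL$ is convex, and it is smooth near $\bar b$. Let $\bar\xi=\nabla\varphi(\bar b)\in\cL$. We assume that
\begin{equation}\label{eq:thr}
\norm{\bar\xi}=1,\qquad A^T\bar\xi\in{\rm ri}\,\partial p(\bar x).
\end{equation}
The second condition is the usual irrepresentable condition. The first fixes the scale of the penalty at the largest value for which $\bar x$ is recovered from $\bar b$.

\begin{proposition}\label{prop:thr}
Under \eqref{eq:thr}, neither $\hat x$ nor the fit $A\hat x$ is $\alpha$-H\"older near $\bar b$ for any $\alpha>2/3$. If in addition $|S|=m-1$, then $v(t)\asymp t^{-5}$ as $t\to\infty$.
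\end{proposition}
\begin{proof}
Let $\psi=1-\norm{\nabla\varphi}^2$, and fix a unit vector $w\perp\cL$. For $a$ near $\bar b$ with $\psi(a)\geq0$, the vector
\[
\xi(a)=\nabla\varphi(a)+\sqrt{\psi(a)}\,w
\]
has norm one and satisfies $A^T\xi(a)\in\partial p(x(a))$. On $S$ this is the chain rule, and outside $S$ it follows from \eqref{eq:thr} by continuity. Hence
\begin{equation}\label{eq:ray}
\hat x(a+r\xi(a))=x(a)\qquad\forall\,r\geq0 .
\end{equation}
The kernel of $\nabla^2\varphi(\bar b)$ is spanned by the vectors $A_{G_j}\bar x_{G_j}$. Apply (G2) to the pattern of $(\bar x,-\bar\xi)$. It shows that $\bar\xi$ is not in this kernel, so
\begin{equation}\label{eq:slope}
\inprod{\nabla\psi(\bar b)}{-\bar\xi}=2\inprod{\bar\xi}{\nabla^2\varphi(\bar b)\bar\xi}>0 .
\end{equation}
For small $r>0$, let $a_r=\bar b-r\bar\xi$ and $b_r=a_r+r\xi(a_r)$. Then $\psi(a_r)\asymp r$ and $\norm{b_r-\bar b}\asymp r^{3/2}$. By \eqref{eq:ray}, $\norm{A\hat x(b_r)-A\hat x(\bar b)}=r$. This proves the first assertion.

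Let $|S|=m-1$. For $u\in\cL$ near $\bar b$ and small $r$, the equation $a+r\nabla\varphi(a)=u$ has a smooth solution $a(u,r)$, and $\partial_ra$ is close to $-\bar\xi$. By \eqref{eq:slope}, the function $\phi(u,r)=\psi(a(u,r))$ satisfies $\partial_r\phi\asymp1$. Where $\phi\geq0$ and $r\geq0$, \eqref{eq:ray} gives
\[
A\hat x(u+\theta w)=a(u,r),\qquad\theta=r\sqrt{\phi(u,r)} .
\]
The points $u$ in a fixed small neighborhood of $\bar b$ with $0\leq\psi(u)\leq\epsilon^2$ have measure $\asymp\epsilon^2$ in $\cL$. For such $u$ and $0<r\leq\epsilon^2$, we have $r\lesssim\phi\lesssim\epsilon^2$. Thus $\theta$ covers an interval of length $\gtrsim\epsilon^3$, and
\[
0<\partial_r\theta=\sqrt\phi+\frac{r\,\partial_r\phi}{2\sqrt\phi}\lesssim\epsilon .
\]
So $\norm{D\hat x}\gtrsim1/\epsilon$ on a set of volume $\gtrsim\epsilon^5$ near $\bar b$. Homogeneity and Theorem \ref{thm:tail} complete the proof.
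\end{proof}

\begin{corollary}\label{cor:five}
Let $m\geq3$, $m_E=m_I=0$, $\lambda_2=0$ and $|G_1|=m-1$. Suppose that $\gamma_1$ lies strictly between the extreme singular values of $A_{G_1}$, and that $\norm{A_{G_j}}<\gamma_j$ for $j\geq2$. For every generic design in this nonempty open set, $v(t)\asymp t^{-5}$ as $t\to\infty$, and $\hat x\notin W^{1,5}_{\rm loc}$.
\end{corollary}
\begin{proof}
For a unit vector $\bar x=e$ supported in $G_1$, we have $\norm{\bar\xi}^2=\gamma_1^2e^T(A_{G_1}^TA_{G_1})^{-1}e$. This takes values on both sides of one on the connected unit sphere, so it equals one for some $e$. The bounds on the other groups give the second condition in \eqref{eq:thr}.
\end{proof}

\subsection{Gaussian designs}

For a design with standard Gaussian entries and groups of size $g$, the penalty level $\gamma_j$ is usually taken of the order $\sqrt g+\sqrt{\log J}$; compare \cite{BLS}. At such levels there is a signal satisfying \eqref{eq:thr} with high probability.

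\begin{theorem}\label{thm:gauss}
Let $m_E=m_I=0$ and $\lambda_2=0$. Let $A$ have independent $N(0,1)$ entries and $n=Jg\geq m$ columns, in groups of size $g\geq2$. Let $\lambda_1\omega_j=\gamma$ for all $j$. Suppose that $m\to\infty$ and
\[
\sqrt g+2\sqrt{\log J}\leq\gamma=o(m^{1/4}).
\]
With probability tending to one, the largest $\alpha$ for which $\hat x$ is $\alpha$-H\"older on the unit ball is exactly $2/3$.
\end{theorem}
\begin{proof}
The design is almost surely generic. By Theorem \ref{thm:generic}, Proposition \ref{prop:thr} and homogeneity, it suffices to find $\bar x$ satisfying \eqref{eq:thr}.

Let $s=\lfloor m/(\gamma^2+g)\rfloor$ and $\nu=m-sg$. Since $g\leq\gamma^2=o(\sqrt m)$, we have $s\to\infty$, $s\leq J$, $\nu\geq m/2$ and $\gamma^2s=\nu+o(\sqrt\nu)$. Let $S$ be the union of the first $s$ groups, and let $\bar x_S=e$, where $e$ consists of $s$ unit vectors in $\R^g$. Then
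\[
\bar\xi(e)=\gamma A_S(A_S^TA_S)^{-1}e,\qquad\norm{\bar\xi(e)}^2=\gamma^2e^T(A_S^TA_S)^{-1}e .
\]

Fix an integer $l$. For $i=1,\ldots,l$, let the $j$th block of $e^{(i)}$ be
\[
(\cos(2\pi ij/s),\ \sin(2\pi ij/s),\ 0,\ldots,0).
\]
For $s\geq l$, the matrix $U=s^{-1/2}(e^{(1)},\ldots,e^{(l)})$ has orthonormal columns. By \cite[Theorem 3.2.11]{Mui}, $\Gamma=(U^T(A_S^TA_S)^{-1}U)^{-1}$ is a standard $l\times l$ Wishart matrix with $\nu+l$ degrees of freedom. We have $\norm{\bar\xi(e^{(i)})}^2=\gamma^2s(\Gamma^{-1})_{ii}$. By the central limit theorem and the delta method, the variables
\[
\sqrt\nu\,\big(\norm{\bar\xi(e^{(i)})}^2-1\big),\qquad i=1,\ldots,l,
\]
converge jointly in distribution to independent $N(0,2)$ variables. Both signs therefore occur with probability tending to $1-2^{1-l}$. The admissible vectors $e$ form a product of spheres, which is connected because $g\geq2$. As $l$ is arbitrary, with probability tending to one there is an $e$ with $\norm{\bar\xi(e)}=1$.

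Condition on $A_S$ and fix such an $e$. For $j>s$, the vector $A_{G_j}^T\bar\xi(e)$ is standard Gaussian in $\R^g$. By Gaussian concentration, its norm reaches $\gamma$ with probability at most $J^{-2}$. So the second condition in \eqref{eq:thr} fails with probability at most $1/J$, which tends to zero.
\end{proof}

\subsection{Two constrained problems with nonzero residual}

In both problems $m=2$ and $m_I=0$. We denote the standard basis of $\R^{\widehat m}$ by $f_0,f_1,\ldots$, where $f_0$ and $f_1$ correspond to the rows of $A$, and we take $\bar\beta=f_0$. The solution will be $\bar x=0$, $\bar y=(-1,0)$.

In both cases $K$ is surjective, so the multipliers are uniformly bounded. As $\beta\to\bar\beta$, their limit points are multipliers for $\bar\beta$. By Lemma \ref{lem:dir}(ii), uniqueness near $\bar\beta$ follows if the limits of the vectors $K_je_j$ are independent at each of these multipliers.

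\begin{proposition}\label{prop:chain}
For all $k\geq1$, $\lambda_1>0$ and $\lambda_2\geq0$, there is a problem with $\bar y\neq0$ and $m_E=k$ whose solution is unique near $\bar\beta$, for which $\widehat H$ has nullity $k$ and the best H\"older exponent near $\bar\beta$ is $\alpha_k$.
\end{proposition}
\begin{proof}
Take $k$ groups of size two with $\omega_j=\sqrt2$, and put $\lambda=\lambda_1+\lambda_2$. Let the columns of $K$ for $G_j$ be $\lambda f_0-f_j\pm f_{j+1}$. Then $\bar X$ is optimal with multiplier $f_0$, and $\widehat m-{\rm rank}\,K_{T(\bar X)}=k$.

There is no other multiplier. Indeed, any multiplier has $(\xi_0,\xi_1)=(1,0)$. Suppose that $\xi_j=0$ for some $1\leq j\leq k$. Then $(\lambda+\xi_{j+1},\lambda-\xi_{j+1})$ is a subgradient of the group penalty at zero, and its inner product with $(1,1)$ equals the penalty $2\lambda$ of $(1,1)$. It is therefore the gradient $(\lambda,\lambda)$ at $(1,1)$, and $\xi_{j+1}=0$. The limits of the $K_je_j$ are $f_0$ and $\sqrt2(\lambda f_0-f_j)$, which are independent. So the solution is unique near $\bar\beta$.

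For small $t>0$, set $\xi_0=\sqrt{1-t^2}$, $\xi_1=t$ and $\varrho_0=1$. For $j=1,\ldots,k$, define
\[
d_j=\lambda\xi_0-\lambda_2-\xi_j,\qquad\xi_{j+1}=\sqrt{\lambda_1^2-d_j^2},\qquad\varrho_j=\varrho_{j-1}\xi_j/d_j .
\]
Then $d_j\to\lambda_1$ and $\xi_{j+1}\asymp\sqrt{\xi_j}$. The point given by
\[
x_{G_j}=\tfrac12\varrho_j(d_j+\xi_{j+1},\ d_j-\xi_{j+1}),\qquad y=-(\xi_0,\xi_1)
\]
is optimal with multiplier $\xi$. Its data are
\[
\beta=\xi_0f_0+\xi_1f_1+\sum_{j=1}^k\varrho_j\big(d_j(\lambda f_0-f_j)+\xi_{j+1}f_{j+1}\big)=\theta f_0+\varrho_k\xi_{k+1}f_{k+1},
\]
where $\theta\to1$. The solution for $\beta'=\theta f_0$ has $x'=0$. Thus
\[
\norm{x-x'}\asymp t,\qquad\norm{\beta-\beta'}\asymp\xi_1\cdots\xi_{k+1}\asymp t^{2-2^{-k}}=t^{1/\alpha_k}.
\]
No exponent above $\alpha_k$ is possible, and Corollary \ref{cor:nullity} gives $\alpha_k$.
\end{proof}

The last problem shows that the modulus of continuity cannot be read off from pointwise rates.

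\begin{proposition}\label{prop:calm}
There is a problem whose solution $x(\beta)$ is unique near $\bar\beta$ and satisfies
\[
\limsup_{\beta'\to\beta}\frac{\norm{x(\beta')-x(\beta)}}{\norm{\beta'-\beta}}<\infty
\]
at every $\beta$ near $\bar\beta$, but is not $\alpha$-H\"older near $\bar\beta$ for any $\alpha>2/3$.
\end{proposition}
\begin{proof}
Let $m_E=2$, $\lambda_2=0$ and $\gamma_1=\gamma_2=1$. Let the columns of $K$ be $f_3-f_1$ and $2f_2$ for $G_1$, and $f_3$ and $f_2$ for $G_2$. The multipliers for $\bar\beta$ are the vectors $(1,0,\xi_2,\xi_3)$ with $4\xi_2^2+\xi_3^2\leq1$.

The limit of $K_je_j$ is $f_0$ for the residual. For $G_1$ it is $\xi_3(f_3-f_1)+4\xi_2f_2$, where $4\xi_2^2+\xi_3^2=1$. For $G_2$ it is $\pm f_3$, and this requires $(\xi_2,\xi_3)=(0,\pm1)$. These vectors are independent, so the solution is unique near $\bar\beta$.

Let $\beta=(b,c)$ be near $\bar\beta$. If $c\neq0$, the residual and at least one group are nonzero. The free columns then span $\R^4$, and the solution is Lipschitz near $\beta$ by Corollary \ref{cor:nullity}. If $c=0$, then $x(\beta)=0$ with multiplier $\xi=(b/\norm{b},0)$, and $\norm{K_{G_j}^T\xi}\leq\frac12$. For every $\beta'$ near $\bar\beta$, it follows that
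\[
\tfrac12p(x(\beta'))\leq V(\beta')-\inprod{\xi}{\beta'}=V(\beta')-V(\beta)-\inprod{\xi}{\beta'-\beta}\lesssim\norm{\beta'-\beta}.
\]

Finally, for small $t>0$ let $d=\sqrt{1-4t^2}$ and
\[
\xi_2=t,\qquad\xi_3=\sqrt{1-t^2},\qquad\xi_1=\xi_3-d\asymp t^2,\qquad\xi_0=\sqrt{1-\xi_1^2}.
\]
The point $x_{G_1}=\xi_1(1,2t/d)$, $x_{G_2}=0$, $y=-(\xi_0,\xi_1)$ is optimal with multiplier $\xi$. Its data are $\xi_0f_0+\xi_1f_3+(4t\xi_1/d)f_2$. The point $x_{G_1}=0$, $x_{G_2}=(\xi_1,0)$, $y=-(\xi_0,0)$ is optimal with multiplier $f_0+f_3$. Its data are $\xi_0f_0+\xi_1f_3$. The two solutions are at distance $\asymp t^2$, while their data are at distance $\asymp t^3$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that a locally unique cssLasso estimator is H\"older continuous with an exponent above $1/2$, and that the nullity of the generalized Hessian determines the worst possible exponent. For almost every design, the exponent $2/3$ holds with respect to the response, whatever the constraint matrices are, and it is exact for the Gaussian group square-root Lasso at the usual penalty levels. Without constraints, the condition number has a tail of order at most $t^{-5}$, and this order is attained. With general homogeneous constraints we have proved only the bound $t^{-3}$, and we do not know the optimal power. The dependence of our constants on the dimensions also remains to be studied.

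\end{document}
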